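\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\uD}{\underline{\mathbf{D}}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}

\title{A Short Proof of the Quadratic Convergence Phase of Network Newton}
\author{Claude}
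\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rate of network Newton (NN-$K$), a decentralized method that replaces the inverse Hessian with a truncated series, is revisited. Mokhtari, Ling, and Ribeiro showed that a weighted gradient norm of the NN-$K$ iterates decreases quadratically while it lies in an explicit interval. This paper gives a short, self-contained proof of their theorem with the same norm, interval, and constants. The proof rests on three observations: (i) One average of two Taylor bounds gives the required global linear rate. (ii) One step of the method contracts the linearized gradient in a whole family of weighted norms. (iii) Consecutive weights are related by one semidefinite inequality, which replaces the longest part of the original argument. The proof also repairs a missing factor of two in that argument at no cost in the constants. Since the family of norms contains one that does not change with time, we further obtain a quadratic phase that needs neither a waiting time nor a global convergence result.
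\end{abstract}

\section{Introduction}\label{sec_intro}

Decentralized optimization asks the nodes of a network to minimize the sum of their private costs while communicating only with their neighbors. Problems of this kind appear in the control of robotic teams \cite{Bullo}, in estimation with sensor networks \cite{Rabbat}, and in learning from data stored on several machines \cite{ADMM}.

Standard solution methods include distributed gradient descent \cite{Nedic}, dual averaging \cite{Duchi}, and the alternating direction method of multipliers \cite{ADMM}. To exploit curvature, Mokhtari, Ling, and Ribeiro proposed the network Newton methods NN-$K$, which approximate the Newton step of a penalized objective with $K$ extra rounds of communication. They proved linear convergence in \cite{PartI} and the existence of a quadratic convergence phase in \cite[Theorem 2]{PartII}. A journal account is \cite{Journal}; our references to statements and proofs are to the two preprints. Mansoori and Wei \cite{MW17,MW19} obtained a quadratic phase, in expectation, for an asynchronous variant. These analyses use a norm whose weight changes at every iteration, and both control the change through a chain of estimates on quadratic forms. In \cite{PartII} this takes about twenty displayed relations, on top of the spectral bounds and the linear rate imported from \cite{PartI}.

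The purpose of this paper is to prove \cite[Theorem 2]{PartII} more simply, assuming only textbook Taylor inequalities. After defining the method (Section \ref{sec_algorithm}), we derive the linear rate by averaging the quadratic and cubic upper bounds on the objective, with weights for which the resulting polynomial factors (Theorem \ref{thm_linear}). We then bound the effect of one step in a family of weighted norms (Lemma \ref{lemma_step}). The change of weight is done on the matrices themselves, before they are inverted or applied to a gradient. It takes two lines and needs no perturbation bound for inverses. The quadratic phase follows (Theorem \ref{thm_quadratic}). Choosing instead a constant weight removes both the change of weight and the linear rate from the argument (Remark \ref{rmk_fixed}). We also explain how the proof avoids an incorrect inequality used in \cite{PartII} (Remark \ref{rmk_two}), and end with a summary (Section \ref{sec_conclusions}).

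Several ingredients are borrowed. The spectral bounds and the telescoping identity for the truncated series are essentially those of \cite{PartI}, and are reproved here. The plan of combining the linear rate with a linear-quadratic recursion, and the passage from that recursion to the interval, are from \cite{PartII}. Splitting the new gradient into a linear residual and a Taylor remainder is the classical approach to inexact Newton methods \cite{DES}, applied to networks in \cite{ADD,DQN}. Semidefinite comparison of nearby local norms is familiar from the theory of self-concordance \cite[Ch.~4]{Nesterov}. The uniform and Lipschitz bounds on the Hessian are also used together, through their minimum, in \cite{DQM}; see \cite[Lemma 2.1]{INDO}.

\medskip\noindent{\bf Notation.} Bold lowercase and uppercase letters denote vectors and matrices, and $[\bx_1;\ldots;\bx_n]$ is a stacked vector. The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm. For symmetric matrices, $\bA\preceq\bC$ means that $\bC-\bA$ is positive semidefinite. We use freely that inversion reverses this order on positive definite matrices.

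\section{Algorithm definition}\label{sec_algorithm}

Node $i$ of a connected network with $n$ nodes holds a cost $f_i:\reals^p\to\reals$ and a variable $\bx_i\in\reals^p$. The network carries a symmetric stochastic weight matrix $\bW$, so that $w_{ij}=w_{ji}\geq0$ and $\sum_j w_{ij}=1$. Let $\bZ:=\bW\otimes\bI$, let $\bZ_d$ be the diagonal part of $\bZ$, and write $\by:=[\bx_1;\ldots;\bx_n]$. For a given $\alpha>0$, network Newton seeks the minimizer $\by^*$ of the penalized objective
\begin{equation}\label{eq_F}
F(\by):=\frac12\,\by^T(\bI-\bZ)\by+\alpha\sum_{i=1}^n f_i(\bx_i).
\end{equation}

\subsection{Hessian splitting}

At the iterate $\by_t$, set $\bg_t:=\nabla F(\by_t)$ and let $\bG_t$ be block diagonal with blocks $\nabla^2f_i(\bx_{i,t})$. The Hessian $\bH_t:=\nabla^2F(\by_t)=\bI-\bZ+\alpha\bG_t$ splits as $\bH_t=\bD_t-\bB$, where
\begin{equation}\label{eq_split}
\bD_t:=\alpha\bG_t+2(\bI-\bZ_d),\qquad \bB:=\bI-2\bZ_d+\bZ.
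\end{equation}
Multiplication by $\bD_t^{-1}$ is local, and multiplication by $\bB$ costs one exchange between neighbors.

\subsection{Network Newton}

For an integer $K\geq0$, NN-$K$ approximates $\bH_t^{-1}$ by
\begin{equation}\label{eq_P}
\bP_t:=\bD_t^{-1/2}\sum_{k=0}^K\big(\bD_t^{-1/2}\bB\bD_t^{-1/2}\big)^k\,\bD_t^{-1/2},
\end{equation}
which is denoted $\hat{\bH}_t^{(K)^{-1}}$ in \cite{PartII}. Given $\by_0$ and a stepsize $0<\epsilon\leq1$, the iterates are
\begin{equation}\label{eq_update}
\by_{t+1}=\by_t+\bs_t,\qquad \bs_t:=-\epsilon\bP_t\bg_t.
\end{equation}
We write $E_t:=F(\by_t)-F(\by^*)$ for the objective error.

\section{Convergence Rate}\label{sec_rate}

The following hypotheses are those of \cite{PartII} and are in force throughout.

\begin{assumption}\label{ass_weights}
The diagonal weights satisfy $0\leq\delta\leq w_{ii}\leq\Delta<1$ for all $i$.
\end{assumption}

\begin{assumption}\label{ass_convex}
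Each $f_i$ is twice differentiable, and $m\bI\preceq\nabla^2f_i(\bx)\preceq M\bI$ for all $\bx$, where $0<m\leq M<\infty$.
\end{assumption}

\begin{assumption}\label{ass_lipschitz}
For all $i$, $\bx$, and $\hat\bx$ we have $\|\nabla^2f_i(\bx)-\nabla^2f_i(\hat\bx)\|\leq L\|\bx-\hat\bx\|$.
\end{assumption}

Abbreviate $a:=2(1-\Delta)+\alpha m$ and, as in \cite{PartI,PartII}, define
\begin{gather}
\rho:=\frac{2(1-\delta)}{2(1-\delta)+\alpha m},\qquad
\lambda:=\frac{1}{2(1-\delta)+\alpha M},\nonumber\\
\Lambda:=\frac{1-\rho^{K+1}}{(1-\rho)\,a}.\label{eq_constants}
\end{gather}
We also introduce the constant diagonal matrix $\uD:=\alpha m\bI+2(\bI-\bZ_d)$. The network enters the analysis only through the next proposition.

\begin{proposition}\label{prop_bounds}
At any point $\by_t\in\reals^{np}$, the matrices in \eqref{eq_split} and \eqref{eq_P} satisfy
\begin{gather}
a\bI\preceq\uD\preceq\bD_t\preceq\lambda^{-1}\bI,\qquad
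\bzero\preceq\bB\preceq\rho\,\uD,\label{eq_DB}\\
\lambda\bI\preceq\bP_t\preceq\bH_t^{-1}\preceq(\alpha m)^{-1}\bI,\qquad
\bP_t\preceq\Lambda\bI.\label{eq_PH}
\end{gather}
\end{proposition}

\begin{IEEEproof}
See Appendix \ref{app_bounds}.
\end{IEEEproof}

In particular, $\|\bs_t\|\leq\epsilon\Lambda\|\bg_t\|$, and $\alpha m\bI\preceq\nabla^2F\preceq\lambda^{-1}\bI$ everywhere. Moreover, $\nabla^2F$ is $\alpha L$-Lipschitz, because $\nabla^2F(\by)-\nabla^2F(\hat\by)$ is block diagonal with blocks $\alpha[\nabla^2f_i(\bx_i)-\nabla^2f_i(\hat\bx_i)]$. Any function whose Hessian has these two properties obeys the Taylor bounds \cite[Lemmas 1.2.3 and 1.2.4]{Nesterov}
\begin{align}
E_{t+1}&\leq E_t+\bg_t^T\bs_t+\tfrac{1}{2\lambda}\|\bs_t\|^2,\label{eq_T2}\\
E_{t+1}&\leq E_t+\bg_t^T\bs_t+\tfrac12\bs_t^T\bH_t\bs_t+\tfrac{\alpha L}{6}\|\bs_t\|^3,\label{eq_T3}\\
\|\bg_{t+1}&-\bg_t-\bH_t\bs_t\|\leq\tfrac{\alpha L}{2}\|\bs_t\|^2,\label{eq_Tg}
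\end{align}
as well as the gradient bounds \cite[Sec.~9.1.2]{BV}
\begin{equation}\label{eq_gap}
2\alpha m\,E_t\leq\|\bg_t\|^2\leq 2E_t/\lambda.
\end{equation}

Let $\kappa:=\alpha m\lambda\in(0,1)$. The linear convergence constant of \cite{PartI,PartII} is
\begin{equation}\label{eq_zeta}
\zeta:=(2-\epsilon)\epsilon\kappa-c,\qquad
c:=\frac{\alpha\epsilon^3L\Lambda^3E_0^{1/2}}{6\lambda^{3/2}}.
\end{equation}
Clearly $\zeta\leq\kappa<1$. Those papers use the stepsize
\begin{equation}\label{eq_rule}
\epsilon=\min\bigg\{1,\ \bigg[\frac{3m\lambda^{5/2}}{L\Lambda^3E_0^{1/2}}\bigg]^{1/2}\bigg\}.
\end{equation}
For this stepsize, and for any smaller one, $c\leq\epsilon\kappa/2$ and hence $\zeta>0$. Positivity of $\zeta$ is all that we need. We first recover the linear rate of \cite[Theorem 1]{PartI}.

\begin{thm}\label{thm_linear}
Let Assumptions \ref{ass_weights}--\ref{ass_lipschitz} hold, and let $\epsilon\in(0,1]$ be such that $\zeta>0$. Then the NN-$K$ iterates satisfy $E_t\leq(1-\zeta)^tE_0$ for all $t\geq0$.
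\end{thm}

\begin{IEEEproof}
By induction, it suffices to show that $E_t\leq E_0$ implies $E_{t+1}\leq(1-\zeta)E_t$. If $E_t\leq E_0$, then $\|\bg_t\|\leq(2E_0/\lambda)^{1/2}$ by \eqref{eq_gap}, so the cubic term in \eqref{eq_T3} is at most $\sqrt2\lambda c\|\bg_t\|^2$. Also, $\bs_t^T\bH_t\bs_t\leq\epsilon^2\bg_t^T\bP_t\bg_t$ because $\bH_t\preceq\bP_t^{-1}$. Adding $\kappa$ times \eqref{eq_T2} to $1-\kappa$ times \eqref{eq_T3} therefore gives
\begin{equation}\label{eq_average}
E_t-E_{t+1}\geq\frac{\epsilon}{2}\,\bg_t^T\phi(\bP_t)\bg_t-\sqrt2(1-\kappa)\lambda c\|\bg_t\|^2,
\end{equation}
where
\begin{align*}
\phi(x)&:=2x-\epsilon\alpha m x^2-\epsilon(1-\kappa)x\\
&\phantom{:}=(2-\epsilon)\lambda+(x-\lambda)(2-\epsilon-\epsilon\alpha m x).
\end{align*}
Both factors of the last product are nonnegative on $[\lambda,1/(\alpha m)]$, which contains the eigenvalues of $\bP_t$ by \eqref{eq_PH}. Thus $\phi(\bP_t)\succeq(2-\epsilon)\lambda\bI$. Since $\lambda=\kappa/(\alpha m)$ and $\sqrt2\,\kappa(1-\kappa)\leq1/2$, relations \eqref{eq_average} and \eqref{eq_gap} yield
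\[
E_t-E_{t+1}\geq\frac{(2-\epsilon)\epsilon\kappa-c}{2\alpha m}\,\|\bg_t\|^2\geq\zeta E_t,
\]
as required.
\end{IEEEproof}

\subsection{Quadratic convergence phase}

Set $q:=1-\epsilon+\epsilon\rho^{K+1}\in(0,1)$. The two remaining constants of \cite{PartII} are
\begin{equation}\label{eq_Gammas}
\Gamma_1:=\frac{(\alpha\epsilon L\Lambda)^{1/2}E_0^{1/4}}{\lambda^{3/4}\,a},\qquad
\Gamma_2:=\frac{\alpha L\Lambda^2}{2\lambda\,a^{1/2}}.
\end{equation}
The next lemma describes one iteration when the old and new gradients are measured with the same weight.

\begin{lemma}\label{lemma_step}
For any $\epsilon\in(0,1]$, any $t\geq0$, and any symmetric $\bS$ with $\uD\preceq\bS\preceq\bD_t$,
\begin{equation}\label{eq_step}
\|\bS^{-1/2}\bg_{t+1}\|\leq q\,\|\bS^{-1/2}\bg_t\|+\epsilon^2\Gamma_2\,\lambda\|\bg_t\|^2.
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app_step}.
\end{IEEEproof}

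We can now prove the main result. Its first assertion is Lemma 2 of \cite{PartII} and its second is Theorem 2 of \cite{PartII}.

\begin{thm}\label{thm_quadratic}
Let Assumptions \ref{ass_weights}--\ref{ass_lipschitz} hold, and let $\epsilon\in(0,1]$ be such that $\zeta>0$, as is the case under \eqref{eq_rule}. For $t\geq1$ define
\[
r_t:=\|\bD_{t-1}^{-1/2}\bg_t\|,\qquad
\eta_t:=q\big[1+\Gamma_1(1-\zeta)^{(t-1)/4}\big],
\]
and let $t_0$ be the first such index with $\eta_t<1$. Then, for all $t\geq1$,
\begin{equation}\label{eq_recursion}
r_{t+1}\leq\eta_t r_t+\epsilon^2\Gamma_2r_t^2.
\end{equation}
Furthermore, whenever $t\geq t_0$ and\footnote{The interval is defined only for $L>0$, since otherwise $\Gamma_2=0$.}
\begin{equation}\label{eq_interval}
\frac{\sqrt{\eta_t}\,(1-\sqrt{\eta_t})}{\epsilon^2\Gamma_2}\leq r_t<\frac{1-\sqrt{\eta_t}}{\epsilon^2\Gamma_2},
\end{equation}
the weighted gradient norm decreases quadratically:
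\begin{equation}\label{eq_quadratic}
r_{t+1}\leq\frac{\epsilon^2\Gamma_2}{1-\sqrt{\eta_t}}\,r_t^2<r_t.
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $\gamma:=\Gamma_1(1-\zeta)^{(t-1)/4}$. The norm of $\bD_{t-1}-\bD_t=\bH_{t-1}-\bH_t$ is at most $1/\lambda$, because $\bD_{t-1}$ and $\bD_t$ both lie between $\bzero$ and $\lambda^{-1}\bI$. It is also at most $\alpha L\|\bs_{t-1}\|\leq\alpha\epsilon L\Lambda\|\bg_{t-1}\|$. Multiply these two bounds, and apply \eqref{eq_gap} and Theorem \ref{thm_linear}, to get
\begin{equation}\label{eq_product}
\|\bD_{t-1}-\bD_t\|^2\leq\frac{\alpha\epsilon L\Lambda\,(2E_{t-1})^{1/2}}{\lambda^{3/2}}\leq\sqrt2\,a^2\gamma^2.
\end{equation}
Since $a\bI\preceq\bD_t$, it follows that
\begin{equation}\label{eq_weights}
\bD_{t-1}\preceq\bD_t+2\gamma a\bI\preceq(1+\gamma)^2\bD_t.
\end{equation}
Inverting \eqref{eq_weights} shows that $\|\bD_t^{-1/2}\bg_t\|\leq(1+\gamma)r_t$. We also have $\lambda\|\bg_t\|^2\leq r_t^2$ by \eqref{eq_DB}. Hence Lemma \ref{lemma_step} with $\bS=\bD_t$ gives \eqref{eq_recursion}.

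The sequence $\eta_t$ is nonincreasing with limit $q\in(0,1)$, so $t_0$ is finite and $0<\eta_t<1$ for $t\geq t_0$. In terms of $z:=\epsilon^2\Gamma_2r_t/(1-\sqrt{\eta_t})$, condition \eqref{eq_interval} reads $\sqrt{\eta_t}\leq z<1$. Then $\eta_t\leq\sqrt{\eta_t}\,z$, and \eqref{eq_recursion} gives
\[
r_{t+1}\leq\big[\eta_t+(1-\sqrt{\eta_t})z\big]r_t\leq z\,r_t<r_t,
\]
which is \eqref{eq_quadratic}.
\end{IEEEproof}

Theorem \ref{thm_linear} was used only in \eqref{eq_product}, to pass from one weight to the next. The first remark shows that the quadratic phase itself does not depend on it.

\begin{remark}\label{rmk_fixed}
Take $\bS=\uD$ in Lemma \ref{lemma_step} and let $u_t:=\|\uD^{-1/2}\bg_t\|$. Since $\lambda\|\bg_t\|^2\leq u_t^2$ by \eqref{eq_DB}, we obtain
\begin{equation}\label{eq_fixed}
u_{t+1}\leq q\,u_t+\epsilon^2\Gamma_2u_t^2\qquad\text{for all }t\geq0.
\end{equation}
By the last step of the preceding proof, \eqref{eq_interval} then implies \eqref{eq_quadratic} with $u_t$ in place of $r_t$ and $q$ in place of $\eta_t$. This version involves none of $\zeta$, $\Gamma_1$, and $t_0$, and holds for every $\by_0$ and every $\epsilon\in(0,1]$. In particular it covers $\epsilon=1$, for which $q=\rho^{K+1}$, even when \eqref{eq_rule} excludes that stepsize.
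\end{remark}

\begin{remark}\label{rmk_two}
The appendix of \cite{PartII} uses $\|\bg_t\|^2\leq E_t/\lambda$, without the factor $2$ of \eqref{eq_gap}. That inequality can fail. If $f_i(\bx)=(M/2)\|\bx\|^2$ and all nodes hold the same nonzero vector, then $\|\bg_t\|^2=2\alpha ME_t$, which exceeds $E_t/\lambda$ when $\alpha M>2(1-\delta)$. Restoring the factor in that argument replaces $\Gamma_1$ with $2^{1/4}\Gamma_1$. Similarly, using \eqref{eq_T3} alone with $\|\bg_t\|^3\leq(2E_t/\lambda)^{3/2}$ would replace $c$ with $2^{3/2}c$ in \eqref{eq_zeta}. The comparison \eqref{eq_weights} and the average \eqref{eq_average} absorb these factors, so the constants stated in \cite{PartII} are valid.
\end{remark}

\section{Conclusions}\label{sec_conclusions}

We proved the quadratic phase theorem for network Newton with its original constants, together with the spectral bounds and the linear rate on which it relies. The quadratic phase comes from a single estimate for one step, which holds for every weight between $\uD$ and $\bD_t$. With the weight $\uD$ that estimate is already a linear-quadratic recursion. With the weight $\bD_t$ one more semidefinite inequality is needed, and this inequality is the only source of the transient factor in $\eta_t$ and of the waiting time $t_0$.

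\appendices

\section{Proof of Proposition \ref{prop_bounds}}\label{app_bounds}

The first chain in \eqref{eq_DB} follows block by block from Assumptions \ref{ass_weights} and \ref{ass_convex}. For $\bv=[\bv_1;\ldots;\bv_n]$, symmetry of $\bW$ and $\sum_{j\neq i}w_{ij}=1-w_{ii}$ give the usual Laplacian identities
\[
\bv^T\big[(\bI-\bZ_d)\pm(\bZ-\bZ_d)\big]\bv=\sum_{i<j}w_{ij}\|\bv_i\pm\bv_j\|^2.
\]
The two matrices on the left are $\bB$ and $\bI-\bZ$. Both are thus positive semidefinite, and their sum is $2(\bI-\bZ_d)$. Hence $\bH_t\succeq\alpha m\bI$ and $\bzero\preceq\bB\preceq2(\bI-\bZ_d)\preceq\rho\,\uD$. The last inequality compares diagonal matrices, and holds because $x\leq\rho(x+\alpha m)$ for $x\leq2(1-\delta)$.

Consequently, the eigenvalues of $\bX:=\bD_t^{-1/2}\bB\bD_t^{-1/2}$ lie in $[0,\rho]$. On this interval,
\[
1\leq\sum_{k=0}^Kx^k\leq\min\Big\{\frac{1}{1-x},\ a\Lambda\Big\}.
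\]
Apply these bounds to $\bX$ and multiply on both sides by $\bD_t^{-1/2}$. As $\bH_t^{-1}=\bD_t^{-1/2}(\bI-\bX)^{-1}\bD_t^{-1/2}$, we find $\bD_t^{-1}\preceq\bP_t\preceq\bH_t^{-1}$ and $\bP_t\preceq a\Lambda\bD_t^{-1}$. Together with \eqref{eq_DB} and $\bH_t\succeq\alpha m\bI$, this proves \eqref{eq_PH}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lemma_step}}\label{app_step}

Since $\bH_t=(\bI-\bB\bD_t^{-1})\bD_t$ and $\bP_t=\bD_t^{-1}\sum_{k=0}^K(\bB\bD_t^{-1})^k$, the product $\bH_t\bP_t$ telescopes, and
\begin{equation}\label{eq_residual}
\bg_t+\bH_t\bs_t=(1-\epsilon)\bg_t+\epsilon(\bB\bD_t^{-1})^{K+1}\bg_t.
\end{equation}
In the factorization
\[
\bS^{-1/2}\bB\bD_t^{-1}=\big(\bS^{-1/2}\bB\bS^{-1/2}\big)\big(\bS^{1/2}\bD_t^{-1}\bS^{1/2}\big)\bS^{-1/2},
\]
the first factor has norm at most $\rho$ because $\bzero\preceq\bB\preceq\rho\bS$, and the second has norm at most $1$ because $\bS\preceq\bD_t$. Thus $\|\bS^{-1/2}\bB\bD_t^{-1}\bv\|\leq\rho\|\bS^{-1/2}\bv\|$ for every $\bv$, and \eqref{eq_residual} gives
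\[
\|\bS^{-1/2}(\bg_t+\bH_t\bs_t)\|\leq q\,\|\bS^{-1/2}\bg_t\|.
\]
By \eqref{eq_Tg}, $\bS\succeq a\bI$, and $\|\bs_t\|\leq\epsilon\Lambda\|\bg_t\|$, the remainder satisfies
\[
\|\bS^{-1/2}(\bg_{t+1}-\bg_t-\bH_t\bs_t)\|\leq\frac{\alpha L\epsilon^2\Lambda^2}{2a^{1/2}}\|\bg_t\|^2.
\]
The coefficient on the right equals $\epsilon^2\Gamma_2\lambda$, so the triangle inequality proves \eqref{eq_step}. \hfill$\blacksquare$

\end{document}
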